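# Structure Learning of Gaussian Markov Random Fields with False Discovery Rate Control beyond Square-Root Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discovery of edges in a Gaussian Markov random field with $p$ nodes and maximum degree $d$ from $n\ll p$ samples, under control of the false discovery rate (FDR) of the whole graph. Estimation needs $n$ of order $d\log p$, but FDR procedures built on debiased estimates need $n\gg d^2\log^2p$, because of a bias of order $d\log p/n$. We show that the cost of this bias depends on the shape of the graph being discovered. Our polynomial-time procedure, nsCERT, controls the FDR in finite samples for every well-conditioned model with $n\gtrsim d\log p$, without conditions on signal strength. In its detection threshold, the bias is multiplied by an index $\varphi\le1$ that measures how well the edges can be packed into clusters of $d$ nodes. Under the planted clique hypothesis, this dependence is optimal for polynomial-time procedures up to a factor $d^{o(1)}$. On random graphs of degree proportional to $d\le p^{1/2-\varepsilon}$, nsCERT attains the information-theoretic sample size, including its constant, throughout the range $d=o(n/\log p)$. On the same graphs, family-wise error control can require polynomially more samples.

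## 1. Introduction

A Gaussian Markov random field (MRF) records the conditional dependences among jointly Gaussian variables as the edges of a graph. When the graph is learned from few samples, one would like a guarantee that most reported edges are real.

Let $X\in\mathbb R^{n\times p}$ have independent $\mathcal N(0,\Sigma)$ rows, and let $\Theta=\Sigma^{-1}$. For a pair $e=\{i,j\}$ put $\rho_e=\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$, the partial correlation up to sign. The edge set is $E=\{e:\rho_e\ne0\}$. We work in the class
$$
\mathcal G(d,M)=\{\Theta:\ E\text{ has maximum degree at most }d,\ \ M^{-1}I\preceq\Theta\preceq MI\}.
$$
For an estimate $\hat E$,
$$
\mathrm{FDR}=\mathbb E\,\frac{|\hat E\setminus E|}{|\hat E|\vee1},\qquad \mathrm{FWER}=\mathbb P(\hat E\not\subset E),
$$
and the *power on* $F\subset E$ is $\mathbb E|\hat E\cap F|/|F|$. Error control is required over the whole class, which contains models with arbitrarily weak edges.

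Neighborhood methods [1–3] estimate $\Theta$ column by column and are accurate once $n\gg d\log p$. Lee, Sobczyk and Bogdan [4] combined this approach with the SLOPE penalty [5], in order to gain power by controlling the FDR [6] instead of the FWER. Their analysis of the resulting method, nsSLOPE, treats one neighborhood at a time and assumes orthogonal groups of variables. Their experiments measure the FDR of the whole symmetrized graph, and they ask for a framework without independence assumptions. The finite-sample procedures of [7,8] need $n>p$, and the high-dimensional analysis of data splitting in [9] uses a minimum signal condition.

### Debiasing and the Square-Root Barrier

For $p\gg n$, the standard approach is to debias an estimate of $\Theta$ and test its entries [10–12]. Each entry then has noise of order $n^{-1/2}$ and bias of order $d\log p/n$. Ren, Sun, Zhang and Zhou [12] proved that the second term is unavoidable for a single entry. Accordingly, the FDR results in [10,13] require $d=o(\sqrt n/\log p)$ or more.

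For regression, Javanmard and Montanari [14] observed that the bias can be small on most coordinates even when it is large on some. Mitra and Zhang [15] bounded it over groups of coordinates. However, the efficient construction in [14] needs a design precision matrix with $o(\sqrt n/\log p)$ nonzeros per row. In an MRF, this is the same restriction on $d$.

In this paper we pass this barrier in polynomial time. Our procedure controls the FDR on $\mathcal G(d,M)$ whenever $n\gtrsim d\log p$ (Theorem 2). It finds most of any edge set $F$ on which $|\rho_e|$ exceeds
$$
\sqrt{\frac{2\log(p^2/|F|)}n}+C\sqrt{\frac{\log\log p}n}+C\min\left\{\varphi_d(F)\,\frac{d\log p}n,\ \sqrt{\frac{d\log p}{n\,k(F)}}\right\}\tag{1}
$$
(Theorem 3). Here $k(F)$ is the average degree of $F$ and $\varphi_d(F)$ is its *clustering index*. The index equals one for a small star or clique, and is of order $k(F)^{-1/2}$ for a large graph with near-optimal spectral expansion. Theorem 4 gives a matching computational lower bound for the last term. Theorem 5 shows that the first term is exact on random graphs.

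The gain comes from symmetry. Roughly, the bias at $\{i,j\}$ is produced by poorly estimated links from $i$ and $j$ to other nodes. Each such node has only about $d$ links of its own, so it can bias many edges at once only if they lie in a small cluster. A single neighborhood is such a cluster, so this saving appears only when neighborhoods are treated together.

## 2. nsCERT (Neighborhood Selection with Certified Edges)

Put
$$
\tau=\sqrt{\log p/n},\qquad \eta=\sqrt d\,\tau,\qquad m=p(p-1)/2 .
$$
For the procedure at level $q\in(0,1)$, we assume that $n$ is even, $p\ge16/q$ and $n\ge C_0d\log p$. The constants $C_0,C_1,c_1,c_2$ depend only on $M$ and are fixed in Section 4.1. The letter $C$ denotes a constant that may change between occurrences. A prime denotes transposition, $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbf e_i$ is a coordinate vector.

### 2.1. Sub-Problems

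Split the sample into halves with sample covariances $S_1,S_2$, and let $S=(S_1+S_2)/2$. For $f\in\{1,2\}$ and each node $i$, we solve the linear program of [3] on the other half:
$$
\tilde\theta^f_i\in\arg\min\{\|\theta\|_1:\ \|S_{3-f}\theta-\mathbf e_i\|_\infty\le c_1\tau\}.\tag{2}
$$

### 2.2. Connection to Inverse Covariance Matrix Estimation

We combine the columns by choosing any **symmetric** matrix $\hat\Theta_f$, as a function of the solutions of (2), such that for all $i$
$$
\|\hat\Theta_f\|\le M,\qquad\|\hat\Theta_f\mathbf e_i-\tilde\theta_i^f\|\le c_2\eta,\qquad\|\hat\Theta_f\mathbf e_i-\tilde\theta_i^f\|_1\le3c_2\sqrt d\,\eta .\tag{3}
$$
This is a variant of Yuan's symmetrization [2]. We use it in place of the Frobenius projection of [4] because it turns column bounds into row bounds.

Next we apply the debiasing step of [11] with cross-fitting [16]:
$$
T=\frac12\sum_{f=1}^2\big(2\hat\Theta_f-\hat\Theta_fS_f\hat\Theta_f\big),\qquad r_{\{i,j\}}=\frac{T_{ij}}{\sqrt{T_{ii}T_{jj}}}.\tag{4}
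$$

### 2.3. The Clustering Index

Let $\mathcal Q$ be the set of $p\times p$ matrices $Q_{ij}=\langle u_i,v_j\rangle$, where the Euclidean vectors $u_i,v_j$ satisfy, for all $i,j$,
$$
\|u_i\|\le1,\quad\|v_j\|\le1,\quad\langle u_i,u_j\rangle\ge0,\quad\langle u_i,v_j\rangle\ge0,\quad\sum_{l=1}^p\langle u_i,u_l\rangle\le d .\tag{5}
$$
These are linear constraints on a Gram matrix, so $\mathcal Q$ is compact and convex.

For a nonempty set $F$ of pairs, let $A_F$ be its adjacency matrix and $N_F$ the number of nodes it touches. Define
$$
k(F)=\frac{2|F|}{N_F},\qquad\varphi_d(F)=\max_{Q\in\mathcal Q}\frac{\langle A_F,Q\rangle}{2|F|}.
$$
Given a partition of the nodes into parts of size at most $d$, take $u_i=v_i$ to be the coordinate vector of the part containing $i$. This shows that $\varphi_d(F)$ is a relaxation of the largest fraction of $F$ that can be kept inside such parts. The last condition in (5) is a spreading constraint of the kind used in graph partitioning [17].

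The possible bias profiles will form the set
$$
\mathcal B=\Big\{b=b':\ 0\le b\le\eta^2Q\text{ entrywise for some }Q\in\mathcal Q,\ \ \sum_jb_{ij}^2\le\eta^2\text{ for all }i\Big\}.
$$
For nonnegative weights $y=(y_e)$ on pairs, put
$$
\Psi(y)=\max_{b\in\mathcal B}\sum_ey_eb_e .
$$
This function is monotone, positively homogeneous and subadditive.

## 3. Algorithm

The algorithm is a step-up rule. At each threshold, it keeps the largest weighted set of candidates for which bias can explain at most a fraction $\gamma=q/8$.

**Algorithm 1 (nsCERT).** Input: $X,d,M,q$.

1. Compute $r$ from (2)–(4). If a program is infeasible or some $T_{ii}\le0$, return $\emptyset$.
2. For $K=1,\dots,m$, call $e$ a candidate if its margin $a_e=|r_e|-\lambda_K$ is positive. Over weights $w_e\in[0,1]$ supported on the candidates, solve
$$
W_K=\max\Big\{\sum_ew_e:\ \ C_1\Psi\big((w_e/a_e)_e\big)\le\gamma\sum_ew_e\Big\},\tag{6}
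$$
where $w_e/a_e$ is read as zero for non-candidates.
3. Let $\hat K$ be the largest $K$ with $W_K\ge K$. If there is none, return $\emptyset$.
4. Let $w$ solve (6) at $\hat K$. Include each pair $e$ in $\hat E$ independently with probability $w_e$.

### 3.1. Sub-Problem Solver

Problem (3) and the evaluation of $\Psi$ are semidefinite programs of polynomial size. Problem (6) is convex, and a maximizer in the definition of $\Psi$ supplies a separating hyperplane. Hence Algorithm 1 runs in polynomial time. As is customary, we ignore numerical precision, both here and in the reduction of Section 4.4.

### 3.2. Choice of $\lambda=(\lambda_1,\dots,\lambda_m)$

With $H_m=\sum_{j\le m}1/j$, we use a shifted Benjamini–Hochberg sequence:
$$
\lambda_K=\frac{z_K}{\sqrt n}+C_1\eta\tau,\qquad z_K=\Phi^{-1}\Big(1-\frac{q\gamma K}{8mH_m}\Big).\tag{7}
$$

## 4. Analysis

We first describe the error of $r$, then prove FDR control and the power bound, and finally prove the computational lower bound.

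### 4.1. Estimation Error Analysis

**Theorem 1.** *Let $\Theta\in\mathcal G(d,M)$. There are standard normal variables $Z_e$, possibly dependent, with the following property. With probability at least $1-1/p$, Step 1 succeeds and there is $b\in\mathcal B$ such that, for every pair $e$,*
$$
|r_e-\rho_e|\le\frac{|Z_e|}{\sqrt n}+C_1\big(\eta|\rho_e|+\eta\tau+b_e\big).\tag{8}
$$

The proof uses two standard facts. First, let $U,V$ be centered and jointly Gaussian. By Bernstein's inequality, the average of $n/2$ or $n$ independent copies of $UV$ is within $C\tau\sqrt{\mathbb EU^2\,\mathbb EV^2}$ of its mean, except with probability $p^{-10}$.

Second, by [18, Theorem 1], with probability at least $1-Ce^{-cn}$,
$$
\sqrt{x'S_fx}\ge\tfrac14\sqrt{x'\Sigma x}-9\sqrt{2M}\,\tau\|x\|_1\quad\text{for all }x.\tag{9}
$$

**Lemma 1.** *With probability at least $1-p^{-2}$, problems (2) and (3) are feasible, and the symmetric matrices $\Delta_f=\hat\Theta_f-\Theta$ satisfy*
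$$
\|\Delta_f\|\le2M,\qquad\max_i\|\Delta_f\mathbf e_i\|\le2c_2\eta,\qquad\max_i\|\Delta_f\mathbf e_i\|_1\le6c_2\sqrt d\,\eta .
$$

*Proof.* For suitable $c_1$, Bernstein's inequality shows that $\Theta\mathbf e_i$ is feasible in (2) for all $i,f$. This vector has at most $d+1$ nonzeros. By minimality, $x=\tilde\theta^f_i-\Theta\mathbf e_i$ therefore satisfies $\|x\|_1\le2\sqrt{d+1}\|x\|\le3\sqrt d\|x\|$.

For $C_0$ large, (9) gives
$$
\frac{\|x\|^2}{64M}\le x'S_{3-f}x\le2c_1\tau\|x\|_1\le6c_1\eta\|x\| .
$$
So $\Theta$ is feasible in (3) with $c_2=384Mc_1$. The triangle inequality gives the claim. ∎

*Proof of Theorem 1.* Since $2\hat\Theta_f-\hat\Theta_f\Sigma\hat\Theta_f=\Theta-\Delta_f\Sigma\Delta_f$, we have
$$
T=\Theta-\Theta(S-\Sigma)\Theta-B-R,
$$
where
$$
B=\frac12\sum_f\Delta_f\Sigma\Delta_f,\qquad R=\frac12\sum_f\big[\Delta_f(S_f-\Sigma)\hat\Theta_f+\Theta(S_f-\Sigma)\Delta_f\big].
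$$

*Remainder.* The matrix $\hat\Theta_f$ is independent of $S_f$. Condition on a value satisfying Lemma 1. Each entry of the two products in $R$ is a centered average of products of Gaussians, with standard deviations $O(\eta)$ and $O(1)$. Hence $\max_{ij}|R_{ij}|\le C\eta\tau$.

*Noise.* Let $g_i=X\Theta\mathbf e_i/\sqrt{\Theta_{ii}}\sim\mathcal N(0,I_n)$. For $e=\{i,j\}$ with $i<j$, write $g_j=\rho_eg_i+\sqrt{1-\rho_e^2}\,\tilde g$, with $\tilde g$ standard normal and independent of $g_i$. Then $Z_e=g_i'\tilde g/\|g_i\|$ is standard normal, and
$$
\frac{[\Theta(S-\Sigma)\Theta]_{ij}}{\sqrt{\Theta_{ii}\Theta_{jj}}}=\rho_e\Big(\frac{\|g_i\|^2}n-1\Big)+\sqrt{1-\rho_e^2}\,\frac{\|g_i\|}{\sqrt n}\frac{Z_e}{\sqrt n}.
$$
We may assume that $|\|g_i\|^2/n-1|\le C\tau$ and $|Z_e|\le C\sqrt{\log p}$ for all $i,e$. The absolute value of the display is then at most $|Z_e|/\sqrt n+C\tau|\rho_e|+C\tau^2$.

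*Bias.* Fix $f$ and drop it from the notation. With absolute values taken entrywise, set
$$
u_i=\frac{|\Delta\mathbf e_i|}{6c_2\eta},\qquad v_j=\frac{|\Sigma\Delta\mathbf e_j|}{2Mc_2\eta}.
$$
These vectors are nonnegative and have norm at most one. Because $\Delta$ is symmetric, Lemma 1 bounds the $\ell_1$-norms of its rows as well as its columns. Thus
$$
\sum_j\langle u_i,u_j\rangle=\frac1{(6c_2\eta)^2}\sum_l|\Delta_{li}|\sum_j|\Delta_{lj}|\le d .
$$
So (5) holds, and $|(\Delta\Sigma\Delta)_{ij}|\le C\eta^2\langle u_i,v_j\rangle$. Also,
$$
\|\Delta\Sigma\Delta\mathbf e_i\|\le\|\Delta\|\,\|\Sigma\|\,\|\Delta\mathbf e_i\|\le C\eta .
$$
Averaging over $f$ and using the convexity of $\mathcal Q$, we obtain $b:=|B|/C\in\mathcal B$.

*Diagonal entries.* The same bounds give $T_{ii}=\Theta_{ii}(1+O(\eta))$. Replacing $\Theta_{ii}$ by $T_{ii}$ in the normalization therefore adds an error of at most $C(\eta|\rho_e|+\eta\tau+b_e)$. This proves (8).

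Besides Lemma 1, we have used $O(p^2)$ events, each failing with probability at most $p^{-10}$. The total failure probability is below $1/p$. ∎

We enlarge $C_0$ if necessary so that $\eta\le1$ and $C_1\eta\le1/2$. The next lemma bounds the index and the total bias on a set of pairs.

**Lemma 2.** *Let $F$ be nonempty, $N=N_F$ and $k=k(F)$. Regard $A_F$ as an $N\times N$ matrix.*

*(a) If $F$ has maximum degree $d_F$, then $d_F^{-1/2}\le\varphi_d(F)\le1$.*

*(b) For every $\pi\ge0$, $\ \varphi_d(F)\le\big(\|A_F-\pi\mathbf 1\mathbf 1'\|+\pi\sqrt{Nd}\big)/k$.*

*(c) If any two nodes have at most $c$ common neighbors in $F$, then $\varphi_d(F)\le\sqrt{k+cd}/k$.*

*(d) $\Psi(\mathbf 1_F)\le|F|\min\{\varphi_d(F)\eta^2,\ \eta/\sqrt k\}$.*

*Proof.* (a) All entries of $Q$ are at most one. For the lower bound, take $u_i=\mathbf e_i$ and $v_j=A_F\mathbf e_j/\sqrt{d_F}$.

(b) Restricted to any $N$ nodes, $Q$ has nuclear norm at most $N$. On these nodes, $\|\sum u_i\|^2\le Nd$ and $\|\sum v_j\|\le N$. Therefore, for every $N\times N$ matrix $Y$,
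$$
\langle Y,Q\rangle\le N\|Y\|,\qquad\langle\mathbf 1\mathbf 1',Q\rangle\le N\sqrt{Nd}.\tag{10}
$$
Apply this to $Y=A_F-\pi\mathbf 1\mathbf 1'$ and divide by $Nk$.

(c) By the Cauchy–Schwarz inequality,
$$
\langle A_F,Q\rangle^2\le N\sum_{i,l}(A_F^2)_{il}\langle u_i,u_l\rangle\le N(Nk+cNd).
$$

(d) The first bound follows from $b\le\eta^2Q$. For the second,
$$
\sum_{e\in F}b_e\le\frac\eta2\sum_i\sqrt{\deg_F(i)}\le\frac\eta2N\sqrt k=\frac{\eta|F|}{\sqrt k}.\qquad∎
$$

### 4.2. FDR Control for the Whole Graph

**Lemma 3.** *With probability at least $1-q/4$, we have $\#\{e:|Z_e|>z_K\}\le\gamma K$ for all $K$.*

*Proof.* Let $P_{(1)}\le\dots\le P_{(m)}$ be the two-sided p-values of the $Z_e$. If the count equals $j>\gamma K$, then
$$
P_{(j)}\le\frac{q\gamma K}{4mH_m}<\frac q4\cdot\frac j{mH_m}.
$$
Hommel's inequality [19] states that $\mathbb P(\exists j:P_{(j)}\le\alpha j/(mH_m))\le\alpha$ under arbitrary dependence. ∎

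**Lemma 4.** *In Step 4, with $W=\sum_ew_e\ge1$,*
$$
\mathbb E\Big[\frac{|\hat E\setminus E|}{|\hat E|\vee1}\,\Big|\,X\Big]\le\frac2W\sum_{e\notin E}w_e .
$$

*Proof.* The contribution of a pair $e\notin E$ is
$$
w_e\,\mathbb E\Big[\frac1{1+|\hat E\setminus\{e\}|}\,\Big|\,X\Big]=w_e\int_0^1\prod_{\tilde e\ne e}(1-tw_{\tilde e})\,dt\le w_e\int_0^1\exp(-t(W-1))\,dt .
$$
The last integral is at most $\min\{1,1/(W-1)\}\le2/W$. ∎

**Theorem 2.** *For every $\Theta\in\mathcal G(d,M)$, nsCERT satisfies $\mathrm{FDR}\le q$.*

*Proof.* Work on the events of Theorem 1 and Lemma 3, and suppose that $\hat K$ exists. Consider a candidate $e\notin E$ with $|Z_e|\le z_{\hat K}$. By (7) and (8), its margin satisfies $a_e\le C_1b_e$. Hence $w_e\le C_1(w_e/a_e)b_e$.

At most $\gamma\hat K$ pairs have $|Z_e|>z_{\hat K}$. Using (6) and $W\ge\hat K$, we get
$$
\sum_{e\notin E}w_e\le\gamma\hat K+C_1\Psi(w/a)\le2\gamma W .
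$$
Lemma 4 now gives $\mathrm{FDR}\le4\gamma+q/4+1/p\le q$. ∎

### 4.3. Detection Power

**Theorem 3.** *For each $\delta\in(0,1)$ there is $C=C(M,q,\delta)$ with the following property. Let $\Theta\in\mathcal G(d,M)$, and let $F\subset E$ be nonempty. If $\kappa=\min_{e\in F}|\rho_e|$ is at least the quantity (1), then nsCERT has power at least $1-\delta-1/p$ on $F$.*

The procedure does not know $F$, and nothing is assumed about the strength of the edges outside $F$.

*Proof.* Put
$$
\nu=\min\{\varphi_d(F)\eta^2,\ \eta/\sqrt{k(F)}\},\quad\zeta=\frac\delta5,\quad a_0=\frac{C_1\nu}{\gamma\zeta},\quad K_0=\Big\lceil\frac{|F|}4\Big\rceil .
$$
Lemma 2(a) and $k(F)\le d$ give $\eta\tau=\eta^2/\sqrt d\le\nu$. The bound $2(1-\Phi(z))\le\exp(-z^2/2)$ gives
$$
z_{K_0}\le\sqrt{2\log(p^2/|F|)}+C\sqrt{\log\log p}.
$$
Consequently, when the constant in (1) is large enough,
$$
(1-C_1\eta)\kappa\ge\lambda_{K_0}+(\zeta n)^{-1/2}+C_1\eta\tau+2a_0 .\tag{11}
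$$

Let $F_1=\{e\in F:|Z_e|\le\zeta^{-1/2}\}$. Then $\mathbb E|F\setminus F_1|\le\zeta|F|$, so $|F_1|\ge|F|/2$ except with probability $2\zeta$. Work on this event and on that of Theorem 1.

Let $F_2=\{e\in F_1:C_1b_e\le a_0\}$. Lemma 2(d) gives $|F_1\setminus F_2|\le\gamma\zeta|F|$, and so $|F_2|\ge K_0$. By (8) and (11), every $e\in F_2$ has margin at least $a_0$ at every $K\ge K_0$.

At any such $K$, consider weights $y\in[0,1]^{F_2}$ with $\sum y_e\ge\zeta|F|$. They are feasible in (6), because monotonicity of $\Psi$ gives
$$
C_1\Psi(y/a)\le\frac{C_1\Psi(\mathbf 1_F)}{a_0}\le\gamma\zeta|F|\le\gamma\sum_ey_e .
$$
Taking $y=\mathbf 1_{F_2}$ shows that $W_{K_0}\ge K_0$. Hence $\hat K\ge K_0$.

Now let $w$ be the solution at $\hat K$, and take $y=(1-w)\mathbf 1_{F_2}$. If $\sum y_e\ge\zeta|F|$, then $w+y$ is feasible by subadditivity of $\Psi$. This contradicts the optimality of $w$. Therefore
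$$
\sum_{e\in F}(1-w_e)\le|F\setminus F_1|+2\zeta|F| .
$$
Taking expectations and adding the exceptional probabilities, the expected fraction of $F$ that is missed is at most $5\zeta+1/p$. ∎

The last term of (1) is $o(\tau)$ as soon as
$$
\varphi_d(F)\,d=o\big(\sqrt{n/\log p}\big).
$$
Thus the square-root restriction applies to $\varphi_d(F)d$ and not to $d$. For example, suppose that $F$ has no four-cycles and $k(F)\asymp d$. Lemma 2(c) gives $\varphi_d(F)=O(d^{-1/2})$, and the condition becomes $d=o(n/\log p)$.

### 4.4. Limits of Polynomial-Time Procedures

We use the following standard assumption [20–22].

**Planted clique hypothesis.** Fix $c>0$, and let $N\to\infty$ with $D\le N^{1/2-c}$. No randomized polynomial-time test distinguishes, with advantage bounded away from zero, the random graph $G(N,1/2)$ from the same graph with a clique planted on $D$ uniformly random vertices. The test may receive numerical parameters as advice.

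**Theorem 4.** *Assume this hypothesis, and fix $M>1$, $q<1$ and $\varepsilon>0$. Let $d\to\infty$ with $d^{10}\le p\le d^{O(1)}$, $n\ge d$, $k\ge1$, $k^{-1/2}\le\varphi\le1$ and*
$$
n^{-1/2}\le\kappa\le d^{-\varepsilon}\min\Big\{\frac{\varphi d}n,\ \sqrt{\frac d{nk}}\Big\}.\tag{12}
$$
*Consider any polynomial-time procedure with $\mathrm{FDR}\le q$ on $\mathcal G(d,M)$. There are $\Theta\in\mathcal G(d,M)$ and $F\subset E$ with*
$$
\min_{e\in F}|\rho_e|\ge\kappa,\qquad k(F)\ge k,\qquad\varphi_d(F)\le\varphi,
$$
*such that the power on $F$ is at most $q+o(1)$.*

By Lemma 2(a), the range of $\varphi$ contains the index of every $k$-regular graph.

*Proof.* We construct a random union of small cliques and hide a planted clique instance in one of them.

*Step 1: parameters.* Replace $\varphi$ by $\min\{\varphi,\sqrt{n/(dk)}\}$. This preserves the assumptions, and now $\varphi^2kd\le n$. From (12) we obtain $k\le d^{1-2\varepsilon}$ and $\sqrt d\le\sqrt n\le\varphi d^{1-\varepsilon}$. In particular, $\varepsilon\le1/2$ and $n\le d^2$. With $\delta=\varepsilon/4$, set
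$$
h=\varphi kd^\delta,\quad L=d^\delta/\varphi,\quad D=\lceil\varphi d^{1-2\delta}\rceil,\quad N=\lceil D^{2+\delta}\rceil,\quad N_1=\lceil hN/D\rceil,
$$
$$
P=d^6,\quad J=\lceil PL/h\rceil,\quad\mu=1/\log d,\quad\omega=\mu/(4\sqrt n).
$$
For large $d$,
$$
d^\delta\le L\le h=o(D),\qquad LD=o(d),\qquad d\le N\le d^3,\qquad N_1\le5n .
$$

*Step 2: a random model.* Take $P$ independent standard normal *parents*, collected in a vector $x$. Take also $J$ disjoint *pools* of $N-N_1$ nodes each. This uses at most $d^{10}$ nodes.

Call the first $N_1$ elements of $\{1,\dots,N\}$ rows and the rest columns. Independently for $t=1,\dots,J$:

- map the rows into the parents by a uniformly random injection, with image $R_t$;
- identify the columns with pool $t$;
- draw a uniform $D$-subset of $\{1,\dots,N\}$, whose rows give a group $G_t\subset R_t$ and whose columns give a set $U_t$ in pool $t$;
- let $s_t\in\{0,\pm1\}^P$ have support $G_t$ and independent uniform signs.

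Each node in $U_t$ equals $\omega s_t'x$ plus independent standard normal noise. All remaining nodes are independent standard normal. If $\Gamma$ is the matrix of these regression coefficients, then
$$
\Theta=\begin{pmatrix}I+\Gamma'\Gamma&-\Gamma'\\-\Gamma&I\end{pmatrix},\qquad\Gamma'\Gamma=\omega^2\sum_t|U_t|\,s_ts_t' .
$$
Let $F$ consist of the pairs of parents that lie in exactly one group.

*Step 3: properties of the model.* All claims in this step hold with probability $1-o(1)$.

Chernoff bounds, which also hold for sampling without replacement [23], show that all groups have size $(1+o(1))h$ and all parents lie in $(1+o(1))L$ groups. Thus $|U_t|=(1+o(1))D$, and all degrees are $O(LD)=o(d)$.

A given pair in $G_t$ lies in another group with probability $O(Jh^2/P^2)=o(1)$. By Markov's inequality,
$$
|F|=(1+o(1))Jh^2/2=(1+o(1))PLh/2 .
$$
It follows that $k(F)\ge(1+o(1))kd^{2\delta}\ge k$.

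We next use the matrix Chernoff bound [24]. For independent positive semidefinite $P\times P$ matrices $Y_t$ with $\|Y_t\|\le2h$, it gives
$$
\mathbb P\Big(\Big\|\sum_tY_t\Big\|\ge z\Big)\le P\,2^{-z/(2h)}\qquad\text{for }z\ge6\Big\|\sum_t\mathbb EY_t\Big\| .
$$
Put $y_t=\mathbf 1_{G_t}-|G_t|\mathbf 1/P$. Apply the bound to $s_ts_t'$ and to $y_ty_t'$, each multiplied by the indicator of $|G_t|\le2h$. By symmetry, each expectation has norm at most $2h/(P-1)$. Since $L\le h$,
$$
\Big\|\sum_ts_ts_t'\Big\|+\Big\|\sum_ty_ty_t'\Big\|\le Ch\log d .
$$
Therefore $\|\Gamma\|^2\le C\omega^2Dh\log d\le Cd^{-\delta}$. So $\|\Theta-I\|=o(1)$ and $\Theta\in\mathcal G(d,M)$. For $e\in F$,
$$
|\rho_e|=(1+o(1))D\omega^2\ge\frac{\varphi d^{1-2\delta}}{17n\log^2d}\ge\kappa .
$$

Finally, entrywise on the parents,
$$
A_F\le\sum_t\mathbf 1_{G_t}\mathbf 1_{G_t}'\le\sum_ty_ty_t'+\frac{8Lh}P\mathbf 1\mathbf 1' .
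$$
Since $Q\ge0$ entrywise, (10) gives
$$
\varphi_d(F)\le C\Big(\frac{\log d}L+\sqrt{\frac dP}\Big)\le\varphi .
$$

*Step 4: the reduction.* We are given a graph on $N$ vertices. First we turn its row–column adjacency bits into Gaussians, following the idea of [21,22]. Let $f_\mu$ be the $\mathcal N(\mu,1)$ density. Replace each bit 1 by a draw from $f_\mu$. Replace each bit 0 by a draw from the density proportional to $(2f_0-f_\mu)_+$, using rejection sampling from $f_0$.

A fair bit then produces a law whose total variation distance from $f_0$ is at most
$$
\int(f_\mu-2f_0)_+\le1-\Phi\Big(\frac{\log2}\mu-\frac\mu2\Big)=o(N^{-2}).
$$
Up to total variation $o(1)$, and given the clique if there is one, we obtain an $N_1\times(N-N_1)$ matrix $Y$ of independent unit-variance Gaussians. Its mean is $\mu$ on clique entries and zero elsewhere.

Choose $t^*\in\{1,\dots,J\}$ uniformly. Generate the other groups, and $n$ samples of all nodes outside pool $t^*$, as in Step 2. Draw the injection for $t^*$ and independent signs $\sigma$ for its rows. Put
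$$
V=X_{R_{t^*}}\operatorname{diag}(\sigma)/(4\sqrt n),
$$
with the columns of $X_{R_{t^*}}$ ordered by the injection. Since $N_1\le5n$, we have $\|V\|\le1$ with probability $1-o(1)$. On this event, fill pool $t^*$ with the columns
$$
X_l=VY_l+(I-VV')^{1/2}\xi_l,\qquad\xi_l\sim\mathcal N(0,I_n)\text{ independent}.
$$
For Gaussian $Y$, the conditional law of $X_l$ is $\mathcal N(V\,\mathbb EY_l,I_n)$. Hence, up to total variation $o(1)$:

- with a planted clique, the data follow Step 2, and $t^*$ is independent of the model and the data;
- without a clique, $R_{t^*}$ is a uniform $N_1$-subset of the parents, independent of the data.

Run the procedure. Declare a clique if $|\hat E|\le Pd^{3/2}$ and $\hat E$ contains a pair inside $R_{t^*}$. Without a clique, this has probability at most $Pd^{3/2}(N_1/P)^2+o(1)=o(1)$.

With a clique, work on the event of Step 3. Every edge touches a parent, so $|E|\le Pd$. FDR control then gives $\mathbb P(|\hat E|>Pd^{3/2})\le q+o(1)$. Each group contains at most $(1+o(1))|F|/J$ pairs. Therefore the fraction of groups containing a selected pair is at least $(1-o(1))|\hat E\cap F|/|F|$.

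If $\bar\Pi$ denotes the power averaged over the models satisfying Step 3, the test has advantage at least $\bar\Pi-q-o(1)$. The hypothesis forces $\bar\Pi\le q+o(1)$, and one of these models has power at most $\bar\Pi$. ∎

## 5. Structure Discovery in Random Graphs

The experiments in [4] suggest that FDR control is more powerful than FWER control. We now compare the two on random graphs, with no computational assumption.

Let $N=\lfloor p/2\rfloor$. Join each pair of the first $N$ nodes independently with probability $\pi=k/N$, and give the edges independent uniform signs. Leave the other nodes isolated. With $A$ the signed adjacency matrix, set $\Theta=I+\kappa A$. Below, power means power on $E$, averaged over $A$.

**Theorem 5.** *Fix $M>1$, $q\in(0,1)$ and $\varepsilon\in(0,1/2)$. Let $p\to\infty$ with*
$$
k/\log p\to\infty,\qquad4k\le d\le p^{1/2-\varepsilon},\qquad\kappa d/\sqrt k\to0,
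$$
*and put $n_*=2\kappa^{-2}\log(p/k)$.*

*(i) If $n\ge(1+\varepsilon)n_*$, the power of nsCERT tends to one.*

*(ii) If $n\le(1-\varepsilon)n_*$, every procedure with $\mathrm{FDR}\le q$ on $\mathcal G(d,M)$ has power at most $q+o(1)$.*

*(iii) If $n\le\varepsilon d\log p/(18\kappa)$, every procedure with $\mathrm{FWER}\le q$ on $\mathcal G(d,M)$ has power at most $q+o(1)$.*

*Proof.* By [25], a symmetric $N\times N$ matrix with independent centered entries bounded by one, and with variances summing to at most $k$ in each row, has norm $O(\sqrt k+\sqrt{\log N})$ with probability tending to one. Together with Chernoff's bound, this shows that with probability $1-o(1)$ the first $N$ nodes all have degree $(1+o(1))k$, and
$$
\|A\|\le C\sqrt k,\qquad\|A_E-\pi\mathbf 1\mathbf 1'\|\le C\sqrt k .
$$
Call such $A$ good. Since $\kappa\sqrt k\to0$, a good $A$ gives $\|\Theta-I\|=o(1)$ and $\Theta\in\mathcal G(d,M)$. To define the law $\mathbb P_A$ for every $A$, set $\Theta=I$ when $\|A\|>C\sqrt k+1$.

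(i) We have $d\log p/n=O(d\kappa^2)=o(1)$. Lemma 2(b) gives
$$
\varphi_d(E)\le C\big(k^{-1/2}+\sqrt{d/p}\big)=O(k^{-1/2}).
$$
The last term of (1) is therefore $O(d\kappa^2/\sqrt k)=o(\kappa)$. The middle term is also $o(\kappa)$, and the first is at most $(1+o(1))\kappa/\sqrt{1+\varepsilon}$. Theorem 3 applies for every fixed $\delta$.

(ii) For good $A$ and $e=\{i,j\}\in E$, let $A^e$ be $A$ with $e$ deleted. The two models lie in a one-parameter exponential family with statistic $x_ix_j$. Its variance is $1+o(1)$ along the segment joining them.

Under $\mathbb P_A$, the log-likelihood ratio $\log(d\mathbb P_A/d\mathbb P_{A^e})$ thus has mean $(1+o(1))n\kappa^2/2$ and variance $(1+o(1))n\kappa^2$. By Chebyshev's inequality, the ratio exceeds $\Lambda=(p/k)^{1-\varepsilon/2}$ with probability $o(1)$, uniformly in good $A$ and $e$.

Let $K=\pi\binom N2$, $L=(p/k)^{\varepsilon/4}$ and $\mathcal D_e=\{e\in\hat E,\ |\hat E|\le LK\}$. Since $A_e$ is independent of the other entries,
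$$
\begin{aligned}
\mathbb E\Big[\mathbf 1_{\{A\text{ good}\}}\sum_{e\in E}\mathbb P_A(\mathcal D_e)\Big]
&\le o(K)+\Lambda\sum_e\mathbb E\big[\mathbf 1_{\{A_e\ne0\}}\mathbb P_{A^e}(\mathcal D_e)\big]\\
&=o(K)+\frac{\Lambda\pi}{1-\pi}\sum_e\mathbb E\big[\mathbf 1_{\{A_e=0\}}\mathbb P_A(\mathcal D_e)\big]\\
&\le o(K)+\frac{\Lambda\pi LK}{1-\pi}=o(K),
\end{aligned}
$$
where the sums on the right run over pairs among the first $N$ nodes. For good $A$, FDR control gives $\mathbb P_A(|\hat E|>LK)\le q+o(1)$. This proves (ii).

(iii) We adapt the mixture argument of [12]. Since samples can be discarded, take $n$ to be the largest permitted value, so that $n\to\infty$. Fix a good $A$ and an edge $e=\{i,j\}$. Put
$$
h=\lfloor d/2\rfloor,\qquad g=\sqrt{\kappa/h}\,(\mathbf e_i-A_{ij}\mathbf e_j).
$$
Choose a uniform $h$-subset $U$ of the isolated nodes, and add $g'x$ to each coordinate of $x\sim\mathcal N(0,\Sigma)$ in $U$.

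The precision block of the first $N$ nodes increases by $hgg'$, which deletes $e$. Degrees remain at most $2k+h\le d$, and the precision matrix changes by $O(\sqrt\kappa)$ in norm. Each new model thus belongs to $\mathcal G(d,M)$, and under it $e$ is selected with probability at most $q$.

With probability $1-o(1)$, $\|Xg\|^2\le6n\kappa/h\le\varepsilon\log p$. Condition on first $N$ columns for which this holds. With $\tilde U$ an independent copy of $U$, the chi-square divergence of the mixture from the original model is
$$
\mathbb E\exp\big(|U\cap\tilde U|\,\|Xg\|^2\big)-1\le\exp\Big(\frac{h^2p^\varepsilon}{p-N}\Big)-1=o(1).
$$
The inequality is Hoeffding's comparison with sampling with replacement [23]. Hence $\mathbb P_A(e\in\hat E)\le q+o(1)$ uniformly, which proves (iii). ∎

When $k\asymp d$, the condition on $\kappa$ says exactly that $d\log p=o(n_*)$. For instance, take $k=d/4$ and $\kappa=d^{-0.6}$. Then nsCERT succeeds with $n\asymp d^{1.2}\log p$, while any FWER procedure needs $n\gtrsim d^{1.6}\log p$. The earlier debiasing theory applies only when $n\gg d^2\log^2p$.

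## 6. Conclusions

The FDR of the whole graph can be controlled in polynomial time at the sample size needed for estimation. The associated loss of power is governed by how strongly the edges cluster. On random graphs in the range of Theorem 5 there is no first-order loss, and the advantage of FDR over FWER sought in [4] can be a power of the degree.

There are several limitations. The procedure takes $d$ and $M$ as inputs, ends with a randomized step, and solves large semidefinite programs. Its constants are not optimized, and we have not tested it numerically. Theorem 4 is conditional, requires $p\ge d^{10}$, and determines the last term of (1) only up to a factor $d^{o(1)}$. We have not determined the optimal dependence on $\varphi_d$ for procedures with unlimited computation.
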